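\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A comparison proof of boundary stabilization for a radially symmetric
reaction-diffusion equation on a disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazquez and Krstic used backstepping to stabilize a reaction-diffusion equation on
a disk with a radially varying reaction coefficient, under revolution symmetry.
Their kernel equation is singular, and they proved convergence of its successive
approximations by means of Catalan's triangle and its generating functions. We give
a shorter proof, valid for every bounded measurable radial coefficient. The
singular term has a positive sign, so a one-line induction bounds every partial sum
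of the series by the explicit solution for a constant coefficient. No individual
term has to be computed, and no inverse kernel equation has to be solved. The kernel
is continuous, solves its equation in the sense of distributions, and is the only
such solution that is $O(\rho)$ at the singular edge $\rho=0$. For radial initial
data the closed loop is well-posed and exponentially stable, both in $L^2(0,R)$ and
in the $L^2$ norm of the disk.
\end{abstract}

\section{Introduction}

For constant-coefficient reaction-diffusion equations on disks and balls, the
backstepping method~\cite{KS} gives explicit stabilizing boundary
controllers~\cite{disk,nball}. In~\cite{VK}, Vazquez and Krstic extended the design
on the disk to a reaction coefficient that depends on the radius, for states with
revolution symmetry. The kernel is then no longer explicit, and its equation has an
inverse-square singularity. They estimate each successive approximation by a
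combination of powers of a logarithm, identify the coefficients as the entries of
Catalan's triangle, and sum the estimates with generating functions. This takes six
lemmas.

Kernels of this type have also been constructed in other ways. The power series
method of~\cite{series} covers all harmonics on balls of any dimension, but requires
an even analytic coefficient; related series are used in~\cite{chain} for a hanging
chain. In spectral theory, the inverse of the backstepping transformation is known
as the transmutation operator of a perturbed Bessel equation (see~\cite{KT} for
references). Its classical construction~\cite{Volk,Holz} goes through a Riemann
function, which is hypergeometric and has a logarithmic singularity that must be
estimated.

This work proves the theorem of~\cite{VK} without combinatorics, Riemann functions
or analyticity. We assume revolution symmetry, as in~\cite{VK}, and a bounded
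measurable coefficient. The idea is that only the \emph{sum} of the successive
approximations needs a bound. After taking absolute values, the iteration becomes
the one for a constant coefficient. That iteration is order-preserving and has an
explicit positive fixed point, so its partial sums stay below the fixed point. The
whole convergence proof is Lemmas~\ref{lem-W} and~\ref{lem-sum}. We also give in
full the passage from the kernel to closed-loop stability, which is only sketched
in~\cite{VK}.

Several ingredients are borrowed. The change of variables and the series are those
of~\cite{VK}. The majorant is the constant-coefficient kernel
of~\cite{disk,nball}, and it also emerges in~\cite{VK} as the outcome of the
summation. Comparison for monotone Volterra equations is classical~\cite{Walter},
as is the direct inversion of a backstepping transformation~\cite{Liu}. Positivity
of the Riemann function is used for related kernels in~\cite[Section~7.1]{Sitnik}.
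What we add is the use of the explicit kernel as an a priori majorant for the
singular iteration itself, which we have not seen elsewhere. No result from these
works is assumed in the proofs.

Section~\ref{sec-plant} describes the plant and states the theorem.
Section~\ref{sec-design} derives stability from the existence of the kernel, and
Section~\ref{sec-wp} constructs the kernel. Section~\ref{sec-conc} contains closing
comments.

\section{Radially symmetric reaction-diffusion system on a disk}\label{sec-plant}

Let $\epsilon,R>0$, and let $\lambda:[0,R]\to\mathbb R$ be bounded and measurable.
Consider a reaction-diffusion equation on the disk $\Omega$ of radius $R$, actuated
on the boundary. When the initial condition and the input do not depend on the
angle, neither does the state, and the system reads
\begin{equation}\label{eqn-u}
u_t=\epsilon\Delta u+\lambda(r)u,\qquad u(t,R)=U(t),\qquad
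\Delta u=\frac1r(ru_r)_r .
\end{equation}

Let $H=L^2((0,R),r\,dr)$, with inner product $\langle\cdot,\cdot\rangle$. This is
the radial part of $L^2(\Omega)$, and it contains $L^2(0,R)$. Throughout, $X$
denotes either $H$ or $L^2(0,R)$. Let $\mathcal D$ be the space of bounded functions
$u$ on $(0,R)$ such that $\Delta u\in H$ in the sense of distributions. The solutions
of $\Delta u=0$ are spanned by $1$ and the unbounded function $\log r$. Hence
$\mathcal D$ consists exactly of the functions
\begin{equation}\label{eqn-D}
u=u(0)+Bf,\qquad (Bf)(r)=\int_0^r\rho\log\frac r\rho\,f(\rho)\,d\rho,\qquad
f=\Delta u\in H .
\end{equation}
These are the radial functions in $H^2(\Omega)$. Their derivative
$u'(r)=r^{-1}\int_0^r\rho f\,d\rho$ is bounded, so Green's formula on $\mathcal D$
has no boundary term at the origin. A \emph{solution in $X$} of (\ref{eqn-u}) is a
function $u\in C([0,\infty);X)\cap C^1((0,\infty);H)$ such that, for $t>0$,
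$u(t)\in\mathcal D$ and (\ref{eqn-u}) holds.

Put $q=\lambda/\epsilon$. The feedback law and the kernel equations of~\cite{VK} are
\begin{gather}
U(t)=\int_0^RK(R,\rho)u(t,\rho)\,d\rho,\label{eqn-U}\\
K_{rr}+\frac{K_r}{r}-K_{\rho\rho}+\frac{K_\rho}{\rho}-\frac{K}{\rho^2}=q(\rho)K,
\label{eqn-K}\\
K(r,0)=0,\qquad K(r,r)=-\frac12\int_0^rq(\rho)\,d\rho,\label{eqn-Kbc}
\end{gather}
on the triangle $\mathcal T=\{0\le\rho\le r\le R\}$. We call $K$ a \emph{regular
solution} if it is continuous on $\mathcal T$, satisfies (\ref{eqn-K}) in the
interior in the sense of distributions, satisfies (\ref{eqn-Kbc}), and obeys
$|K(r,\rho)|\le C\rho$ for some $C$.

Define
\begin{equation}\label{eqn-E}
\bar\lambda=\frac14\sup|q|,\qquad
E(s)=\sum_{n=0}^\infty\frac{(\bar\lambda s)^n}{n!\,(n+1)!}
=\frac{\mathrm I_1\big(2\sqrt{\bar\lambda s}\big)}{\sqrt{\bar\lambda s}},
\end{equation}
where $\mathrm I_1$ is the modified Bessel function. For constant $\lambda>0$, the
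kernel found in~\cite{disk,nball} is $-2\bar\lambda\rho E(r^2-\rho^2)$. For general
$\lambda$ we prove the following result, which contains the main theorem
of~\cite{VK}.

\begin{thm}\label{th-main}
Let $\lambda$ be bounded and measurable on $[0,R]$.
\begin{enumerate}
\item[(a)] Equations (\ref{eqn-K})--(\ref{eqn-Kbc}) have exactly one regular
solution, and
\begin{equation}\label{eqn-bound}
|K(r,\rho)|\le2\bar\lambda\,\rho\,E(r^2-\rho^2)\quad\text{on }\mathcal T .
\end{equation}
\item[(b)] Let $X=L^2(0,R)$ or $X=H$, and let $K$ be this kernel. For every
$u_0\in X$, the closed loop (\ref{eqn-u}), (\ref{eqn-U}) has a unique solution in
$X$ with $u(0)=u_0$. It satisfies
\begin{equation}\label{eqn-decay}
\|u(t)\|_X\le c_1\mathrm e^{-c_2t}\|u_0\|_X,\qquad c_2=\epsilon j_0^2/R^2,
\end{equation}
where $j_0$ is the first positive zero of the Bessel function $\mathrm J_0$ and
$c_1$ does not depend on $u_0$.
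\end{enumerate}
\end{thm}

\begin{rem}
The condition $|K|\le C\rho$ is used in~\cite[Section~4.1]{VK} and holds for the
kernel constructed there, which is the same as ours. It cannot be replaced by
$K(r,0)=0$ alone. For $\lambda=0$, the continuous function
$K=4R^{-2}\rho\log(r/\rho)$ solves (\ref{eqn-K})--(\ref{eqn-Kbc}), and with this
gain $u\equiv1$ is a steady state of the closed loop.
\end{rem}

\section{Feedback design and closed-loop stability}\label{sec-design}

In this section $K$ is any regular solution. We use the kernel equations in the weak
form
\begin{equation}\label{eqn-weak}
\iint_{\mathcal T}K\,\big(\Delta_r-\Delta_\rho-q(\rho)\big)\Theta\;r\,d\rho\,dr
=-\int_0^Rq(r)\Theta(r,r)\,r\,dr,\qquad\Theta\in C_c^\infty((0,R)^2),
\end{equation}
which is verified in Section~\ref{sec-int}.

\subsection{The target system}

The target is the heat equation
\begin{equation}\label{eqn-w}
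w_t=\epsilon\Delta w,\qquad w(t,R)=0 .
\end{equation}
We use two textbook facts about the Dirichlet heat semigroup $S(t)$ on $\Omega$
(see e.g.~\cite{Davies}). First, for $w_0\in H$ the function $S(t)w_0$ is the unique
solution in $H$ of (\ref{eqn-w}) starting at $w_0$, and
$\|S(t)w_0\|_H\le\mathrm e^{-c_2t}\|w_0\|_H$. Second, $|S(t)w_0|\le g_t*|w_0|$,
where $w_0$ is extended by zero and
$g_t(x)=(4\pi\epsilon t)^{-1}\mathrm e^{-|x|^2/(4\epsilon t)}$ is the heat kernel of
the plane. The next lemma is needed only for the unweighted norm.

\begin{lemma}\label{lem-target}
$S(t)$ is strongly continuous on $L^2(0,R)$, with norm at most
$C\mathrm e^{-c_2t}$.
\end{lemma}

\begin{proof}
Split the convolution $g_t*|x|^{-1}$ at $|x|=|y|/2$. Since $g_t$ has mass one and
$g_t(z)\le1/(\pi|z|^2)$,
\[
\int_{\mathbb R^2}\frac{g_t(y-x)}{|x|}\,dx
\le\frac2{|y|}+\frac4{\pi|y|^2}\int_{|x|<|y|/2}\frac{dx}{|x|}=\frac6{|y|}.
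\]
Jensen's inequality gives $|S(t)w_0|^2\le g_t*w_0^2$. Integrating against
$dx/(2\pi|x|)$, we get $\|S(t)w_0\|_{L^2(0,R)}^2\le6\|w_0\|_{L^2(0,R)}^2$. Strong
continuity follows by density, because $S(t)w_0\to w_0$ uniformly as $t\to0$ when
$w_0\in C_c^\infty(0,R)$. For $t\ge1$, write $S(t)=S(1)S(t-1)$. The factor $S(t-1)$
decays in $H$, and $S(1)$ is bounded from $H$ to $L^\infty$.
\end{proof}

\subsection{The backstepping transformation and its invertibility}

Define
\[
Tu=u-\mathcal Ku,\qquad(\mathcal Ku)(r)=\int_0^rK(r,\rho)u(\rho)\,d\rho .
\]
Since $|K|\le C\rho$, the operator $\mathcal K$ is bounded from $H$ to $C[0,R]$. On
$C[0,R]$, its $n$-th power has norm at most $(CR^2)^n/n!$. The series
$T^{-1}=\sum_{n\ge0}\mathcal K^n$ therefore converges in the operator norm of $X$,
and $T$ is an isomorphism of $X$.

\begin{lemma}\label{lem-T}
$T$ maps $\mathcal D$ onto $\mathcal D$, and for $u\in\mathcal D$
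\begin{equation}\label{eqn-inter}
\Delta Tu=T(\Delta+q)u,\qquad(Tu)(0)=u(0).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\phi\in C_c^\infty(0,R)$. Taking $\Theta=\phi(r)u(\rho)$ in (\ref{eqn-weak})
gives
\begin{equation}\label{eqn-pair}
\langle Tu,\Delta\phi\rangle=\langle T(\Delta+q)u,\phi\rangle
\end{equation}
for $u\in C_c^\infty(0,R)$. In terms of the adjoint of $T$ in $H$, this says that
\[
\psi(\rho)=(T^*\phi)(\rho)=\phi(\rho)-\int_\rho^R\frac{K(r,\rho)}{\rho}\,\phi(r)\,r\,dr
\]
satisfies $(\Delta+q)\psi=T^*\Delta\phi$ in the sense of distributions. Since
$K/\rho$ is bounded, so are $\psi$ and $T^*\Delta\phi$. Hence $\psi\in\mathcal D$.
As $\psi$ vanishes near $R$, Green's formula gives
$\langle u,(\Delta+q)\psi\rangle=\langle(\Delta+q)u,\psi\rangle$ for every
$u\in\mathcal D$. Thus (\ref{eqn-pair}) holds for every $u\in\mathcal D$. Because
$\phi$ is arbitrary and $Tu$ is bounded, we obtain $Tu\in\mathcal D$ and the first
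identity in (\ref{eqn-inter}). The second is immediate.

Given $w\in\mathcal D$, let $u\in C[0,R]$ solve $u+B(qu)=w(0)+BT^{-1}\Delta w$,
which is a Volterra equation with a bounded kernel. By (\ref{eqn-D}),
$u\in\mathcal D$, $u(0)=w(0)$ and $(\Delta+q)u=T^{-1}\Delta w$. Then $Tu$ and $w$
have the same Laplacian and the same value at $0$, so $Tu=w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}(b)]
Set $w=Tu$. By Lemma~\ref{lem-T}, $u(t)\in\mathcal D$ if and only if
$w(t)\in\mathcal D$, and then
\[
w_t-\epsilon\Delta w=T(u_t-\epsilon\Delta u-\lambda u),\qquad
w(t,R)=u(t,R)-\int_0^RK(R,\rho)u(t,\rho)\,d\rho .
\]
So $u$ is a solution in $X$ of the closed loop if and only if $w$ is a solution in
$X$ of (\ref{eqn-w}). The closed loop therefore has the unique solution
$u(t)=T^{-1}S(t)Tu_0$, and (\ref{eqn-decay}) follows from the decay of $S(t)$ in
$X$.
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem~\ref{th-main}(a)]
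Let $T_1,T_2$ come from two regular solutions. By Lemma~\ref{lem-T}, the operator
$M=T_1T_2^{-1}$ preserves $\mathcal D$, commutes with $\Delta$ there, and preserves
values at $0$. By (\ref{eqn-D}), $M1=1$ and $MB=BM$. Thus $M$ fixes each $B^n1$,
which is a positive multiple of $r^{2n}$. These functions span a dense subspace of
$H$, so $T_1=T_2$ and the two kernels coincide.
\end{proof}

\section{Well-posedness of the kernel equation}\label{sec-wp}

We now verify (\ref{eqn-weak}) and construct a regular solution satisfying
(\ref{eqn-bound}).

\subsection{Reduction to an integral equation}\label{sec-int}

As in~\cite{VK}, let $G=\sqrt{r/\rho}\,K$, $\alpha=r+\rho$ and $\beta=r-\rho$. The
triangle becomes $\mathcal T'=\{0\le\beta\le\alpha,\ \alpha+\beta\le2R\}$. Put
\[
V=\frac{\alpha\beta}{(\alpha^2-\beta^2)^2}=\frac1{16\rho^2}-\frac1{16r^2}\ \ge0,
\qquad a=V+\frac14\,q\Big(\frac{\alpha-\beta}2\Big).
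\]
From $\sqrt r\,\Delta f=\big(\partial_r^2+\frac1{4r^2}\big)(\sqrt rf)$ we obtain
\begin{equation}\label{eqn-id}
\sqrt{r\rho}\,\big(\Delta_r-\Delta_\rho-q(\rho)\big)\Theta
=4\,(\partial_\alpha\partial_\beta-a)\big(\sqrt{r\rho}\,\Theta\big).
\end{equation}
Equation (\ref{eqn-K}) says that $(\Delta_r-\Delta_\rho-q(\rho))(K/\rho)=0$. Hence
(\ref{eqn-K}) and the diagonal condition in (\ref{eqn-Kbc}) are equivalent to
\begin{equation}\label{eqn-G}
G_{\alpha\beta}=aG,\qquad G(\alpha,0)=-\frac12\int_0^{\alpha/2}q(\rho)\,d\rho .
\end{equation}

Suppose $K$ is a regular solution. On a closed rectangle that avoids the edge
$\alpha=\beta$, the function $aG$ is bounded, and $G$ differs from a double primitive
of $aG$ by a function of $\alpha$ plus a function of $\beta$. Taking rectangles with
one side on $\beta=0$, we find that $G$ is locally absolutely continuous in $\alpha$
for $\alpha>\beta$, with
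\begin{equation}\label{eqn-Ga}
G_\alpha(\alpha,\beta)=-\frac14q\Big(\frac\alpha2\Big)
+\int_0^\beta(aG)(\alpha,\sigma)\,d\sigma .
\end{equation}
Let $\Theta\in C_c^\infty((0,R)^2)$. Then $\vartheta=\sqrt{r\rho}\,\Theta$ vanishes
near the edges $\alpha=\beta$ and $\alpha+\beta=2R$. Integrating by parts first in
$\alpha$ and then in $\beta$ gives
\[
\iint_{\mathcal T'}G\vartheta_{\alpha\beta}
=-\iint_{\mathcal T'}G_\alpha\vartheta_\beta
=-\frac14\int_0^{2R}q\Big(\frac\alpha2\Big)\vartheta(\alpha,0)\,d\alpha
+\iint_{\mathcal T'}aG\vartheta .
\]
By (\ref{eqn-id}) and $d\alpha\,d\beta=2\,dr\,d\rho$, this is (\ref{eqn-weak}).

To construct a solution, we integrate (\ref{eqn-Ga}) from the edge $\alpha=\beta$,
where $G$ must vanish. This leads to
\begin{equation}\label{eqn-inteq}
G=G_0+\mathcal I[aG],
\end{equation}
where
\[
G_0(\alpha,\beta)=-\frac12\int_{\beta/2}^{\alpha/2}q(\rho)\,d\rho,\qquad
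\mathcal I[F](\alpha,\beta)=\int_\beta^\alpha\!\int_0^\beta
F(\eta,\sigma)\,d\sigma\,d\eta .
\]
Any continuous solution of (\ref{eqn-inteq}), with the integral converging
absolutely, satisfies (\ref{eqn-G}): differentiate in $\alpha$ and then in $\beta$
for the equation, and set $\beta=0$ for the boundary value.

\subsection{Convergence of the successive approximations by comparison}

Define $G_{k+1}=\mathcal I[aG_k]$ for $k\ge0$. The operator $\mathcal I$ preserves
order, and
\begin{equation}\label{eqn-abs}
|G_0|\le\bar\lambda(\alpha-\beta),\qquad|a|\le V+\bar\lambda .
\end{equation}
The equation obtained by replacing $G_0$ and $a$ with these upper bounds has an
explicit solution.

\begin{lemma}\label{lem-W}
The nonnegative function $W=\bar\lambda\sqrt{\alpha^2-\beta^2}\,E(\alpha\beta)$
satisfies
\begin{equation}\label{eqn-W}
W=\bar\lambda(\alpha-\beta)+\mathcal I\big[(V+\bar\lambda)W\big]
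\quad\text{on }\mathcal T'.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi=\sqrt{\alpha^2-\beta^2}$. Then $\Phi_{\alpha\beta}=V\Phi$ and
$\alpha\Phi_\alpha+\beta\Phi_\beta=\Phi$. The series (\ref{eqn-E}) gives
$sE''+2E'=\bar\lambda E$. Therefore, for $\alpha>\beta$,
\[
(\Phi E)_{\alpha\beta}
=\Phi_{\alpha\beta}E+(\alpha\Phi_\alpha+\beta\Phi_\beta)E'+\Phi\,(E'+\alpha\beta E'')
=(V+\bar\lambda)\,\Phi E .
\]
Since $W(\alpha,0)=\bar\lambda\alpha$, the integral of $(V+\bar\lambda)W$ over
$[\gamma,\alpha]\times[0,\beta]$ equals
$W(\alpha,\beta)-W(\gamma,\beta)-\bar\lambda(\alpha-\gamma)$ whenever
$\beta<\gamma<\alpha$. Let $\gamma\downarrow\beta$, and use $W(\beta,\beta)=0$ and
monotone convergence. On $\alpha=\beta$ both sides of (\ref{eqn-W}) vanish.
\end{proof}

\begin{lemma}\label{lem-sum}
Every $G_k$ is well defined, and $\sum_{k=0}^\infty|G_k|\le W$ on $\mathcal T'$.
\end{lemma}

\begin{proof}
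By (\ref{eqn-abs}) and (\ref{eqn-W}), $|G_0|\le W$. If $\sum_{k=0}^n|G_k|\le W$,
then the integral defining $G_{n+1}$ converges absolutely, and
\[
\sum_{k=0}^{n+1}|G_k|\le|G_0|+\mathcal I\Big[|a|\sum_{k=0}^n|G_k|\Big]
\le\bar\lambda(\alpha-\beta)+\mathcal I\big[(V+\bar\lambda)W\big]=W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{th-main}(a)]
By Lemma~\ref{lem-sum} and dominated convergence, $G=\sum_kG_k$ solves
(\ref{eqn-inteq}) and satisfies $|G|\le W$.

To see that $G$ is continuous, note that
$|aG|(\eta,\sigma)\le C(\eta-\sigma)^{-3/2}$. The points of the rectangle
$[\beta,\alpha]\times[0,\beta]$ with $\eta-\sigma<\delta$ lie near the corner
$(\beta,\beta)$. They contribute at most
$C\int_0^\delta s\cdot s^{-3/2}\,ds=2C\sqrt\delta$ to $\mathcal I[aG]$, uniformly in
$(\alpha,\beta)$. The remaining part has a bounded integrand and is continuous in
$(\alpha,\beta)$. So $G$ is a uniform limit of continuous functions.

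Finally, $\alpha^2-\beta^2=4r\rho$ and $\alpha\beta=r^2-\rho^2$. Thus
$K=\sqrt{\rho/r}\,G$ satisfies
\[
|K|\le\sqrt{\rho/r}\;W=2\bar\lambda\,\rho\,E(r^2-\rho^2),
\]
which is (\ref{eqn-bound}). In particular $K$ extends continuously by $0$ to the
origin, and $K(r,0)=0$. By Section~\ref{sec-int}, $K$ is a regular solution.
\end{proof}

\begin{rem}
For constant $\lambda>0$, Lemma~\ref{lem-W} shows that $-W$ solves
(\ref{eqn-inteq}), so (\ref{eqn-bound}) is an equality. The last two bounds
displayed in~\cite{VK} omit a factor $2$, which is lost in the return from
$(\alpha,\beta)$ to $(r,\rho)$. This has no effect on the theorem there.
\end{rem}

\section{Conclusion}\label{sec-conc}

Under revolution symmetry, the backstepping kernel on the disk for a bounded radial
reaction coefficient is dominated by the kernel for the constant coefficient
$\sup|\lambda|$. This comparison proves that the successive approximations converge,
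and it replaces the combinatorial part of~\cite{VK}. The resulting bound
$|K|\le C\rho$ is also what makes the transformation invertible and removes the
singularity at the center in the stability proof.

The argument does not cover states without revolution symmetry. For the angular mode
$n\ne0$, the coefficient $V$ is replaced by $(1-4n^2)V$, which is negative and larger
in modulus, so the inequality $|a|\le V+\bar\lambda$ fails. Nor does it give the
derivative bounds on the kernel that output-feedback designs require.

\end{document}
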